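# Conditional Decoupling with Limited Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta, Brandão, Majenz, and Wilde showed that the rate of noise needed to deconstruct or conditionally erase a state $\rho_{ABE}$ is the conditional quantum mutual information $I(A;B|E)$. Their protocol acts on all $n$ copies of $E$ at once. Here we ask how long $E$ has to be kept: the copies arrive one by one, and each $E$ must be returned within $k$ steps. For every state, a delay $k=O(\log n)$ comes within any fixed gap of $I(A;B|E)$. For almost all pure states, a delay of order $\log n$ is also necessary once the gap is small. For almost all pure states with $|B|\ge|A|$, and almost all mixed states with $|B|\geq|A||E|$, any delay $o(\log n)$ makes access to $E$ worthless, and both costs equal $I(A;BE)$. At zero delay we express both costs, for all states, by one single-copy optimization over an ancilla of unbounded size. It equals $I(A;B|E)$ when $E$ is classical, and is larger for almost all states on nontrivial systems.

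---

***Introduction.*** Erasing correlations takes noise. Groisman, Popescu, and Winter [1] found that random unitaries on $A$ decouple it from $B$ at a rate of $I(A;B)$ random bits per copy. Decoupling $A$ from two systems $BE$ in this way costs

$$I(A;BE)=I(A;B|E)+I(A;E).$$

Berta, Brandão, Majenz, and Wilde [2] showed that the second term can be saved if the unitaries also act on $E$, even though the state of $BE$ must be preserved. This gives the conditional quantum mutual information (CQMI) its meaning as an erasure cost.

The state of $BE$ is preserved because $E$ is needed elsewhere. Yet the protocol of [2] withholds the first copy of $E$ until the last one has arrived. A classical $E$ can be read and passed on at once. We ask for how long a quantum $E$ has to be kept, and find a threshold at logarithmic delay.

***Deconstruction and conditional erasure with delay.*** All systems are finite-dimensional, and $A$, $B$, $E$ are taken to be the supports of their marginals. Logarithms are binary, and $T$ denotes trace distance.

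A protocol consists of an ancilla state on $A'$ and $M$ equally likely unitaries $U^i$ on $A'A^nE^n$. It has *delay* $k$ if

$$U^i=U^i_n\cdots U^i_1,\qquad U^i_t\text{ acting only on }A',\ A_1,\dots,A_t,\ E_{t-k},\dots,E_t .$$

Alice thus keeps $W=A'A^n$ for good, but gives up $E_t$ after step $t+k$. The case $k=n-1$ is the model of [2].

Let $\omega$ be the output for the input $\rho_{ABE}^{\otimes n}$. The protocol is a *deconstruction* with error $\varepsilon$ if, for some channel $\mathcal R_{E^n\to WE^n}$,

$$T(\omega_{B^nE^n},\rho_{BE}^{\otimes n})\le\varepsilon,\qquad T\big(\omega,\mathcal R(\omega_{B^nE^n})\big)\le\varepsilon .$$

It is a *conditional erasure* if $\mathcal R$ can be chosen to append a maximally mixed state on a subspace of $W$. For a sequence of delays $k=k_n$, the infimal rates $\frac1n\log M$ at vanishing error are the costs $\mathcal D_k\le\mathcal C_k$. The converse of [2] gives $\mathcal D_k\ge I(A;B|E)$.

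Protocols are built from *dilations*. A dilation of length $L$ is a state $\theta$ on a memory $X$ together with a unitary $U$ on $A^LE^LX$. Write $X'=A^LX$ and $\omega=U(\rho_{ABE}^{\otimes L}\otimes\theta)U^\dagger$. Its *error* is $T(\omega_{B^LE^L},\rho_{BE}^{\otimes L})$, and its *gain* is $s=H(X')_\omega-H(X)_\theta$.

***Main result.*** We say that $B$ *steers* a system $Y$ *completely* if the operators $\mathrm{Tr}_B[O_B\rho_{BY}]$ span all operators on the support of $\rho_Y$. In every pure state $\rho_{ABE}$, the system $B$ steers $AE$ completely.

Let $|\rho\rangle_{AEF}$ be a minimal purification of $\rho_{AE}$, so that $F=B$ for pure states. Let $P$ project onto the support of $\rho_{AE}$, and set

$$\nu_A=\mathrm{Tr}_E[P\rho_E],\qquad \Delta_*=I(A;E)+\mathrm{Tr}[\rho_A\log\nu_A].$$

**Theorem 1.** *For every $\rho_{ABE}$ there are constants $c,c'>0$ such that:*

*(a) For $0<\delta\le1$ and $k=\lceil c\,\delta^{-2}\log n\rceil$, we have $\mathcal C_k\le I(A;B|E)+\delta$.*

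*(b) If $B$ steers $AE$ completely and $k\le a\log n$, then*

$$\mathcal D_k\ge I(A;B|E)+\Delta_*-c'a .$$

*Here $\Delta_*>0$ whenever $\rho_{EF}$ does not commute with $\rho_E\otimes\rho_F^{-1}$.*

*(c) If $B$ steers both $AE$ and $A$ completely and $k\le a\log n$, then $\mathcal D_k\ge I(A;BE)-c'a$. Moreover, $\mathcal D_k=\mathcal C_k=I(A;BE)$ whenever $k=o(\log n)$.*

Under (b), every rate strictly between $I(A;B|E)$ and $I(A;B|E)+\Delta_*$ therefore has least delay $\Theta(\log n)$. Almost all pure states with $|A|,|B|,|E|\geq2$ have $\Delta_*>0$. Part (c) covers almost all pure states with $|B|\ge|A|$ and almost all mixed states with $|B|\ge|A||E|$.

Part (c) also covers the three-qubit W state. Its costs equal the binary entropy $h(1/3)\approx0.92$ when $k/\log n\to\infty$, and twice that when $k/\log n\to0$.

At zero delay we can treat all states. Let $\Delta_\varepsilon$ be the infimum of $I(X';E)_\omega$ over dilations of length one and error at most $\varepsilon$, and let $\Delta=\lim_{\varepsilon\downarrow0}\Delta_\varepsilon$. The choice $U=\mathbb 1$ shows that $\Delta\le I(A;E)$.

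**Theorem 2.** *For every $\rho_{ABE}$,*

$$\mathcal D_0=\mathcal C_0=I(A;B|E)+\Delta .$$

*If $E$ is classical in $\rho_{ABE}$, then $\Delta=0$. If $[\rho_{BE},\rho_E]\ne0$ and no ratio of distinct eigenvalues of $\rho_E$ is a ratio of nonzero eigenvalues of $\rho_{AE}$, then $\Delta>0$. The latter holds for almost all states with $|A|,|B|,|E|\ge2$.*

***Previous work.*** Wakakuwa, Soeda, and Murao [3] studied a model with no access to $E$ and no ancilla. Delay is an established resource in classical coding [4].

Closest to our work is that of Douglas [5], which builds on Rybár and Ziman [6]; see also [7]. He determines the bath dimension and entropy needed to supply repeated uses of a given channel, each output being returned before the next input arrives. For pure states, $H(A|E)+\Delta$ is the fixed-input form of his single-use cost, which he identifies with a quantum privacy funnel. Summing the entropy gains of a memory is an idea from [5,6].

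Theorem 2 is a counterpart of that result for the noise cost. In our setting the state need not determine a channel, and the memory has only to become recoverable. Theorem 1 concerns delayed outputs, which lie outside the model of [5]. Its converse needs bounds on blocks of growing length at nonzero error. Other borrowed ideas are credited where they are used.

***Fluctuations of the gain.*** Entropies without a subscript refer to $\rho$ when they involve only single copies. Constants in $O(\cdot)$ depend only on $\rho$. We write $\varphi$ for an increasing concave function that depends only on $\rho$, tends to zero at zero, and may change between lines.

By [8], if two states are $\varepsilon$-close and $Y$ consists of $O(L)$ elementary systems, their entropies $H(Y|Y')$ differ by at most $L\varphi(\varepsilon)$, whatever the size of $Y'$. In particular, a dilation of error $\varepsilon$ has

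$$s=LH(AE)-H(E^L|X')_\omega=LH(A|E)+I(X';E^L)_\omega\pm L\varphi(\varepsilon).\tag{1}$$

As in fluctuation theorems, we measure the memory before and after the interaction. Diagonalize $\theta=\sum_i\theta_i|i\rangle\langle i|$ and $\omega_{X'}=\sum_j\theta'_j|j\rangle\langle j|$. Put

$$\tau_i=\mathrm{Tr}_{E^L}\big[U(\rho_{AE}^{\otimes L}\otimes|i\rangle\langle i|)U^\dagger\big],\qquad \Pr(i,j)=\theta_i\langle j|\tau_i|j\rangle,\qquad w=\log(\theta_i/\theta'_j).$$

**Lemma 3.** *For every dilation, $\mathbb E w=s$ and $\mathbb Ew^2=O(L^2)$, uniformly in the memory.*

*Proof.* The marginals of $\Pr$ are $\theta_i$ and $\theta'_j$, which gives the mean. Unitarity gives $\sum_i\tau_i\le|E|^L\mathbb 1$. Hence $\mathbb E2^{-w}\le|E|^L$, which bounds the lower tail.

For the upper tail, each $\tau_i$ has rank at most $d=(|A||E|^2)^L$. Let $r(\lambda)$ count the $i$ with $\theta_i>\lambda$. The operator $\sum_{\theta_i>\lambda}\theta_i\tau_i$ is at most $\omega_{X'}$ and has rank at most $d\,r(\lambda)$. Compressing it to the eigenvalues $\theta'_j\le2^{-x}\lambda$ gives

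$$\Pr(\theta_i>\lambda,\ \theta'_j\le2^{-x}\lambda)\le d\,r(\lambda)\,2^{-x}\lambda .$$

Integrate against $d\lambda/\lambda$ and use $\int r(\lambda)\,d\lambda=1$. This yields $\mathbb E(w-x)_+\le d\,2^{-x}/\ln2$. Both tails thus decay exponentially beyond $O(L)$. ∎

We also use embezzling [9]. For every dimension and accuracy there is a state $\mu$ such that, for each state $\sigma$ of that dimension, some unitary takes $|0\rangle\langle0|\otimes\mu$ to $\sigma\otimes\mu$ within that accuracy.

***Converse.*** It suffices to bound $\mathcal D_k$. The Koashi–Imoto theorem [10] gives a decomposition

$$E=\bigoplus_cQ_c\otimes Z_c,\qquad\rho_{BE}=\bigoplus_cp_c\,\rho^c_{BQ_c}\otimes\sigma^c_{Z_c},$$

such that every isometric extension of a channel on $E$ that preserves $\rho_{BE}$ has the form $\bigoplus_c\mathbb 1_{Q_c}\otimes V_c$. Let $Z=\bigoplus_cZ_c$ be the system obtained from $E$ by dephasing $c$ and discarding $Q_c$. The *reduced gain* of a dilation is

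$$\tilde s=H(X'Z^L)_\omega-H(X)_\theta-LH(Z).$$

Fix a protocol of delay $k$ and a length $L$, and put $K=L+k$ and $m=\lfloor n/K\rfloor$. Keep the index $i$ in a classical register $N$, and let $G_t=NA'A^t$.

The $j$th *window* consists of steps $t+1,\dots,t+K$, where $t=(j-1)K$. It is a dilation acting on copies $t+1,\dots,t+L$, with memory

$$X_j=G_t\;E_{t-k+1}\cdots E_t\;(AE)_{t+L+1}\cdots(AE)_{t+K}.$$

Indeed, this memory is initially independent of those $L$ copies. Their $E$ systems are never touched after the window, so its error is at most that of the protocol.

**Proposition 4.** *For a deconstruction with error $\varepsilon$, the reduced gains $\tilde s_j$ of the windows satisfy*

$$\log M\ge n[H(BE)-H(ABE)]+\sum_{j=1}^m\tilde s_j-O(mk+K)-n\varphi(\varepsilon).$$

*Proof.* We first show, by a compactness argument like that of [11], that

$$H(B^nE^n|W)_\omega-H(Z^n|W)_\omega\ge n[H(BE)-H(Z)]-n\varphi(\varepsilon).\tag{2}$$

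By continuity we may replace $\omega$ with $\mathcal R(\rho_{BE}^{\otimes n})$, which is $2\varepsilon$-close to it. The left side telescopes into

$$\sum_t\big[H(B_tE_t|W_t)-H(Z_t|W_t)\big],\qquad W_t=WB^{t-1}E^{t-1}Z_{t+1}\cdots Z_n .$$

The state of $W_tB_tE_t$ arises from a channel $E\to EW_t$ that disturbs $\rho_{BE}$ by at most $3\varepsilon$. By data processing, enlarging $W_t$ can only lower the $t$th term. We may therefore take the channel to be an isometry whose environment has dimension $|E|^2$.

These isometries form a compact set. On those that preserve $\rho_{BE}$, the term equals $\sum_cp_cH(\rho^c)=H(BE)-H(Z)$. This proves (2).

Since $N$ is classical,

$$\log M\ge I(N;B^nE^n|W)=H(B^nE^n|W)-H(B^nE^n|G_n).$$

Unitarity gives $H(G_nB^nE^n)=H(G_0)+nH(ABE)$. Together with (2) and $H(Z^n|W)\ge H(Z^n|G_n)$, this yields

$$\log M\ge H(G_nZ^n)-H(G_0)+n[H(BE)-H(ABE)-H(Z)]-n\varphi(\varepsilon).\tag{3}$$

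Let $Z^{(j)}$ denote the $L$ outputs of window $j$, mapped to $Z$, and let $Y_j=Z^{(1)}\cdots Z^{(j-1)}$. The window is a channel from $X_j$ to $X_j'Z^{(j)}$. Data processing gives $H(Y_j|X_j'Z^{(j)})\ge H(Y_j|X_j)$, that is,

$$H(X_j'Y_{j+1})-H(X_jY_j)\ge\tilde s_j+LH(Z).$$

Replacing $X_j$ and $X'_j$ by $G_{(j-1)K}$ and $G_{jK}$ changes these entropies by $O(k)$, and the sum over $j$ then telescopes. The remaining steps and outputs involve $O(mk+K)$ elementary systems, so

$$H(G_nZ^n)\ge H(G_{mK}Y_{m+1})-O(mk+K).$$

Insert these bounds in (3). ∎

The next lemma converts reduced gain into gain. It adapts the embezzling protocol for Markov states described in [12].

**Lemma 5.** *Given a dilation with error at most $\varepsilon>0$ and reduced gain $\tilde s$, there is one of the same length with error at most $2\varepsilon$ and gain at most $\tilde s+L\varphi(\varepsilon)$.*

*Proof.* Let $c$ label the blocks of $E^L$. Add an ancilla $Y$ consisting of a blank register, two embezzling states, and a maximally mixed register with one basis state for each $c$. After the dilation, apply the following unitaries controlled on $c$:

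1. Swap $Z_c$ into the blank register.
2. Embezzle $\sigma^c$ into $Z_c$.
3. With the second embezzler, take the conditional state of $X'$ and the formerly blank register to a fixed pure state.
4. Shift the maximally mixed register by $c$.

Choose the total embezzling error to be at most $\varepsilon$. Step 4 dephases $c$ in the marginal on $B^LE^L$. That marginal is therefore $\varepsilon$-close to the image of the old one under the channel that dephases $c$ and resets $Z_c$ to $\sigma^c$. This channel fixes $\rho_{BE}^{\otimes L}$, so the new error is at most $2\varepsilon$.

The new state of $X'YZ^L$ is $2\varepsilon$-close to the product of a fixed state on $X'Y$ with $\rho_Z^{\otimes L}$. Hence

$$H(X'Y)_{\rm new}\le H(X'YZ^L)_{\rm new}-LH(Z)+L\varphi(\varepsilon).$$

The added operation is unitary within each block and acts trivially on $Q_c$. So $H(X'YZ^L)_{\rm new}=H(X'Z^L)_\omega+H(Y)$, with $H(Y)$ the initial entropy of $Y$. Subtracting $H(X)+H(Y)$ gives the claim. ∎

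*Proof of the lower bound in Theorem 2.* Take $k=0$ and $L=1$. Lemma 5 and (1) give $\tilde s_j\ge H(A|E)+\Delta_{2\varepsilon}-\varphi(\varepsilon)$. Apply Proposition 4 and let $n\to\infty$ and $\varepsilon\to0$. ∎

For longer windows we show that very accurate dilations have a large gain. The second claim below is a robust, many-copy use of Choi's criterion for extremal channels [13].

**Lemma 6.** *Suppose $B$ steers $AE$ completely. There is $g>1$ such that dilations of length $L$ and error at most $g^{-L}$ satisfy, uniformly,*

$$s\ge L[H(A|E)+\Delta_*]-o(L).$$

*If $B$ also steers $A$ completely, then $s\ge LH(A)-o(L)$.*

*Proof.* Write $\rho_{BAE}=\sum_aO_a\otimes O'_a$ with the $O_a$ linearly independent and the $O'_a$ a basis of the operators on the support of $\rho_{AE}$. Expanding $\rho_{FAE}$ in the same basis gives a linear map $\Gamma_{B\to F}$ with $\Gamma(\rho_{BAE})=\rho_{FAE}$. It commutes with the dilation. An error $\varepsilon$ on $B^LE^L$ thus implies an error at most $\|\Gamma\|_\diamond^L\varepsilon$ on $F^LE^L$.

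Purify $\theta$ as $|\theta\rangle=\sum_i\sqrt{\theta_i}|i\rangle_X|i\rangle_{\bar X}$. Define the isometry $\hat U|x\rangle=U|x\rangle|\theta\rangle$ on the range of $P^{\otimes L}$. By Uhlmann's theorem there is an isometry $V:A^L\to X'\bar X$ with

$$\big\|(\hat U-V)|\rho\rangle^{\otimes L}\big\|^2\le2\|\Gamma\|_\diamond^L\varepsilon .$$

Let $\lambda$ be the least eigenvalue of $\rho_F$. On the range of $P^{\otimes L}$ it follows that

$$\|\hat U-V\|_\infty\le\zeta:=\big(2\|\Gamma\|_\diamond^L\lambda^{-L}\varepsilon\big)^{1/2}.$$

By choosing $g$ large we can make $\zeta$ smaller than any prescribed exponential in $L$.

Let $D=\mathrm{Tr}[\rho_A(\log\rho_A-\log\nu_A)]$, so that $-D=H(A|E)+\Delta_*$. Fix $0<\eta\le1$ and put $x=-L(D+\eta)$. Let $\Pi$ project onto the vectors $|j\rangle_{X'}|i\rangle_{\bar X}$ with $\theta_i\le2^x\theta'_j$. Then

$$\mathrm{Tr}\big[(\rho_E^{\otimes L}\otimes\Pi)\hat U\hat U^\dagger\big]\le2^x\sum_{i,j}\theta'_j\,\mathrm{Tr}\big[(\rho_E^{\otimes L}\otimes|j\rangle\langle j|)\,U(P^{\otimes L}\otimes|i\rangle\langle i|)U^\dagger\big]\le2^x .$$

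Replacing $\hat U$ by $V$ turns the left side into $\mathrm{Tr}[V^\dagger\Pi V\nu_A^{\otimes L}]$ and changes it by at most $2\zeta|F|^L$. For $g$ large, independently of $\eta$, this change is at most $2^x$.

The strong converse to the quantum Stein lemma [14] says that tests with $\mathrm{Tr}[\Lambda\nu_A^{\otimes L}]\le2\cdot2^{-L(D+\eta)}$ have $\mathrm{Tr}[\Lambda\rho_A^{\otimes L}]\to0$ uniformly. (It applies to the unnormalized $\nu_A>0$ by rescaling.) Therefore

$$\Pr(w\le x)\le\mathrm{Tr}[V^\dagger\Pi V\rho_A^{\otimes L}]+2\zeta\to0.$$

Lemma 3 and Cauchy–Schwarz give $s=\mathbb Ew\ge x-o(L)$. Since $\eta$ is arbitrary, the first claim follows.

If $B$ steers $A$ completely, there is likewise a linear map $\Gamma'_{B\to FE}$ with $\Gamma'(\rho_{BA})=\rho_{FEA}$. Let $\xi=V\rho^{\otimes L}V^\dagger$. The dilation does not act on $\bar XB^L$, so $\omega_{\bar XB^L}=\theta\otimes\rho_B^{\otimes L}$, and $\xi_{\bar XB^L}$ is $\zeta$-close to this state. Applying $\Gamma'^{\otimes L}$ and returning from $\xi$ to $\omega$ gives

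$$T\big(\omega_{\bar XF^LE^L},\theta\otimes\rho_{FE}^{\otimes L}\big)\le(1+\|\Gamma'\|_\diamond^L)\,\zeta .$$

This tends to zero for $g$ large. By purity, $s=H(F^LE^L|\bar X)_\omega\ge LH(FE)-o(L)=LH(A)-o(L)$. ∎

The error of a protocol may vanish very slowly, whereas Lemma 6 needs an exponentially small error. A sequential test bridges this gap.

*Proof of the lower bounds in Theorem 1(b,c).* Fix an informationally complete measurement on $BE$. Let $\kappa$ be the diamond norm of a linear left inverse of it. Set $\beta=n^{-1/8}$ and $L=\lfloor b\log n\rfloor$, with $b>0$ so small that $(\kappa g)^L\le n^{1/16}$.

Measure the $L$ output copies of $BE$ in each window, obtaining $x_1,\dots,x_m$. Their law $p$ is $\varepsilon$-close to the ideal product law $q^{\otimes m}$. Call a history $h=(x_1,\dots,x_{j-1})$ of positive probability *bad* if some event $S_h$ has $p(x_j\in S_h|h)-q(S_h)>\beta$. Consider

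$$\Sigma=\sum_j\mathbf 1[h\text{ bad}]\,\big(\mathbf 1[x_j\in S_h]-q(S_h)\big).$$

Under $q^{\otimes m}$, this is a sum of $m$ martingale differences bounded by one. Under $p$, it is such a sum plus at least $\beta$ times the number of bad histories encountered. Apply Chebyshev's inequality under both laws with threshold $\beta^2m/2$. It shows that, under $p$, more than $\beta m$ histories are bad with probability at most $\varepsilon+8/(\beta^4m)$.

Let $b_j$ be the probability that the history before window $j$ is bad. Since $m\ge n/O(\log n)$,

$$\frac1m\sum_jb_j\le\beta+\varepsilon+\frac8{\beta^4m}\to0 .\tag{4}$$

The systems measured in earlier windows are not part of $X_j$ and are not touched again. The initial state of $X_j$ is thus a mixture of states conditioned on $h$, and $p(\cdot|h)$ is the outcome law of the window run with the conditioned memory.

Run the window with the mixture over good histories only. Its outcome law is $\beta$-close to $q$, so its error is at most $\kappa^L\beta\le g^{-L}/2$ for large $n$. Lemmas 5 and 6 bound its reduced gain from below.

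This run is $b_j$-close to the actual one. The reduced gain is continuous, because

$$\tilde s=L[H(AE)-H(Z)]-H(E^L|X')+H(Z^L|X').$$

We conclude that

$$\tilde s_j\ge L[H(A|E)+\Delta_*]-o(L)-L\varphi(b_j).$$

For $b_j=1$ the same holds because $|\tilde s_j|=O(L)$. In case (c), $I(A;E)$ replaces $\Delta_*$.

Now apply Proposition 4, using (4), the concavity of $\varphi$, and $mL/n=1-O(k/L)-o(1)$. The rate is at least $I(A;B|E)+\Delta_*-O(a/b)$, again with $I(A;E)$ in place of $\Delta_*$ in case (c). ∎

***Achievability.*** It suffices to bound $\mathcal C_k$. We use the following standard randomization estimate. If $\xi_{YY'}\ge0$ has trace at most one, there are $M$ unitaries $V_i$ on $Y$ with

$$\Big\|\frac1M\sum_iV_i\xi V_i^\dagger-\pi_Y\otimes\xi_{Y'}\Big\|_1\le\sqrt{|Y||Y'|\,\|\xi\|_\infty/M},\tag{5}$$

where $\pi_Y$ is maximally mixed. Indeed, for independent Haar unitaries the expected squared Hilbert–Schmidt norm is at most $\mathrm{Tr}\,\xi^2/M$, and Cauchy–Schwarz gives (5).

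**Proposition 7.** *Suppose that for each $n$ there is a dilation of length $L=o(n)$, error at most $n^{-2}$, and gain $s\le L(r+o(1))$. Then*

$$\mathcal C_{L-1}\le r+H(BE)-H(ABE).$$

*Proof.* Run the dilation on each of $m=\lfloor n/L\rfloor$ blocks with a fresh memory, leaving the remaining copies untouched. The delay is $L-1$, and the disturbance of $B^nE^n$ is at most $1/n$. It remains to randomize $W$ in the last step.

The memories may grow arbitrarily with $n$, so we flatten their spectrum, in the spirit of [15]. For an eigenvalue $\theta_{i^m}>0$ of $\theta^{\otimes m}$, let $\ell(i^m)=\lfloor-\log\theta_{i^m}\rfloor$, and let $\ell_0$ be the largest such value. Add an idle register $S=\bigoplus_{\ell\le\ell_0}S_\ell$ with $|S_\ell|=2^{\ell_0-\ell}$, and use the ancilla

$$\tilde\theta=\sum_{i^m}\theta_{i^m}|i^m\rangle\langle i^m|\otimes\pi_{S_{\ell(i^m)}},\qquad\|\tilde\theta\|_\infty\le2^{-\ell_0}.$$

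Fix $\eta>0$ and put $u=ms+n\eta+1$. Let $\Pi$ project onto the span of the subspaces $|j^m\rangle\otimes S_\ell$ with $\theta'_{j^m}\ge2^{-\ell-u}$, tensored with the leftover $A$ systems.

The final state passes $\Pi$ whenever the $m$ independent values of $w$ sum to at most $ms+n\eta$. By Lemma 3 and Chebyshev's inequality, this fails with probability $O(L/(n\eta^2))\to0$. Summing a geometric series in $\ell$ for each $j^m$ gives

$$\mathrm{rank}\,\Pi\le2^{\ell_0+u+1}|A|^L .$$

Project the input onto the $\eta$-typical subspace of $\rho_{ABE}^{\otimes n}$. Project the output onto $\Pi$ and onto the $\eta$-typical subspace of $\rho_{BE}^{\otimes n}$. By the gentle measurement lemma, the resulting operator $\xi$ is $o(1)$-close to the true output. It satisfies $\|\xi\|_\infty\le2^{-\ell_0-n(H(ABE)-\eta)}$.

Apply (5) with $Y$ the range of $\Pi$. With

$$\log M\le n[r+H(BE)-H(ABE)+4\eta]+o(n)$$

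(or $M=1$ if the right side is negative), the output is $o(1)$-close to $\pi_\Pi\otimes\rho_{BE}^{\otimes n}$. Let $\eta\to0$. ∎

*Proof of the upper bound in Theorem 2.* Choose dilations of length one with error at most $n^{-2}$ and $I(X';E)\le\Delta+1/n$. By (1), Proposition 7 applies with $r=H(A|E)+\Delta$. ∎

Since $\Delta\le I(A;E)$, this gives $\mathcal C_k\le\mathcal C_0\le I(A;BE)$ and completes Theorem 1(c).

*Proof of Theorem 1(a).* We build a dilation in the manner of coherent state splitting [16]. Put $\eta=\delta/3$. By Hoeffding's inequality, the $\eta$-typical projectors of $A^L$, $F^L$ and $(AF)^L$ fail with probability at most $2e^{-\Omega(L\eta^2)}$.

Let $d_A$ be the dimension of the typical subspace of $A^L$, and note that $H(AF)=H(E)$. By (5), there are

$$M_0=\big\lceil d_A2^{L(H(F)-H(E)+3\eta)}\big\rceil$$

unitaries $V_i$ on $A^L$ whose average takes $\rho_{AF}^{\otimes L}$ to $\pi\otimes\rho_F^{\otimes L}$, with error $O(e^{-\Omega(L\eta^2)})$. Here $\pi$ has rank $d_A$.

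Rename the randomized system $\bar X$, and consider the two vectors

$$|\xi\rangle=M_0^{-1/2}\sum_i|i\rangle_{X'}\,V_i|\rho\rangle^{\otimes L},\qquad|\rho\rangle^{\otimes L}|\pi\rangle_{X\bar X}.$$

Here $|\pi\rangle$ purifies $\pi$, and $X$ is large enough for $X'=A^LX$ to hold the index. Their marginals on $\bar XF^L$ are close. By Uhlmann's theorem, a unitary on $A^LE^LX$ takes the second vector to the first, with error $O(e^{-\Omega(L\eta^2)})$.

We have $\xi_{F^LE^L}=\rho_{FE}^{\otimes L}$, and $B$ is obtained from $F$ by a channel. This unitary is therefore a dilation of error at most $n^{-2}$, for some $L=\Theta(\eta^{-2}\log n)$. By purity and continuity,

$$I(X';E^L)_\xi\le\log M_0+LH(E)-\log d_A-LH(F)+o(L)\le3\eta L+o(L).$$

By continuity and (1), Proposition 7 applies with $r=H(A|E)+\delta$. ∎

***When the excess cost is positive.*** It remains to prove the claims about $\Delta_*$, about $\Delta$, and about generic states.

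*Positivity of $\Delta_*$.* Let $\Theta=\rho_E\otimes\rho_F^{-1}$. The Schmidt decomposition of $|\rho\rangle$ across $A:EF$ defines an isometry $J:A\to EF$ with $\rho_{EF}=J\rho_AJ^\dagger$. Put $C=J^\dagger\Theta J$.

Since $P=\mathrm{Tr}_F[\rho_F^{-1}|\rho\rangle\langle\rho|]$, the transpose of $\nu_A$ in the Schmidt basis is $\rho_A^{1/2}C\rho_A^{1/2}$. With $D$ as in Lemma 6,

$$D\le-\mathrm{Tr}[\rho_A\log C]\le-\mathrm{Tr}[\rho_AJ^\dagger(\log\Theta)J]=-H(A|E).$$

The first step is the inequality $\mathrm{Tr}[\rho(\log\rho-\log\sigma)]\le\mathrm{Tr}[\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})]$, in which equality holds only for commuting $\rho$ and $\sigma$ [17]. The second is the operator Jensen inequality. Hence $\Delta_*\ge0$.

Suppose $\Delta_*=0$. Then $[\rho_A,C]=0$ and $\log C=J^\dagger(\log\Theta)J$. The integral representation of the logarithm, together with $(C+y)^{-1}\le J^\dagger(\Theta+y)^{-1}J$, forces equality in the latter for all $y>0$. Expanding at large $y$ gives $J^\dagger\Theta^2J=C^2$, that is, $\Theta J=JC$. So $\Theta$ commutes with $\rho_{EF}$. This completes Theorem 1. ∎

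*Classical $E$.* Let $\rho_{ABE}=\sum_ep_e\rho^e_{AB}\otimes|e\rangle\langle e|$. Controlled on $e$, embezzle $\rho_A^e$ into a fixed pure state. This preserves $\rho_{BE}$ and makes $I(X';E)$ arbitrarily small, so $\Delta=0$. ∎

*Positivity of $\Delta$.* The obstruction is covariance under the modular flow, familiar from the theory of factorizable maps [18]. Suppose $\Delta=0$, and take dilations of length one whose error and $I(X';E)$ tend to zero. A subsequence of the induced channels $AE\to E$ converges to some $\mathcal N$ with $\mathcal N(\rho_{ABE})=\rho_{BE}$.

Put $\alpha=\omega_{EX'}$ and $\alpha'=\rho_E\otimes\omega_{X'}$. The Pinsker and Powers–Størmer inequalities give $\|\sqrt\alpha-\sqrt{\alpha'}\|_2\to0$. For $z=\frac12+i\tau$, the function $y\mapsto y^{2z}$ is Lipschitz on $[0,\infty)$, so also $\|\alpha^z-\alpha'^z\|_2\to0$.

For operators $O$ on $AE$ and $O'$ on $E$, write $\tilde O=UOU^\dagger$. Then

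$$\mathrm{Tr}\big[O'\mathcal N(\rho_{AE}^zO\rho_{AE}^{\bar z})\big]=\lim\mathrm{Tr}[O'\alpha^z\tilde O\alpha^{\bar z}]=\lim\mathrm{Tr}[O'\alpha'^z\tilde O\alpha'^{\bar z}].$$

The last expression equals its own value at $\tau=0$ with $O'$ replaced by $\rho_E^{-i\tau}O'\rho_E^{i\tau}$. Thus, on the support of $\rho_{AE}$, the channel $\mathcal N$ intertwines conjugation by $\rho_{AE}^{i\tau}$ with conjugation by $\rho_E^{i\tau}$.

Let $\lambda_a>0$ and $\mu_e$ be the eigenvalues of $\rho_{AE}$ and $\rho_E$. It follows that $\langle e|\mathcal N(|a\rangle\langle a'|)|e'\rangle=0$ unless $\lambda_a/\lambda_{a'}=\mu_e/\mu_{e'}$. Under the spectral hypothesis of Theorem 2, this forces $[\rho_{BE},\rho_E]=0$, a contradiction. ∎

*Generic states.* Each condition used above is guaranteed by the nonvanishing of finitely many polynomials in the state. One example for each condition and each set of dimensions therefore suffices.

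- Complete steering is a rank condition. For pure states with $|B|\ge|A|$, use a maximally entangled state of $AB$. For mixed states with $|B|\ge|A||E|$, use a maximally entangled state across $B:AE$ mixed with white noise. For a state of full rank, complete steering of $AE$ implies that of $A$.
- For the commutator in Theorem 1(b), we may assume $|B|\le|A||E|$. In the W state, $\rho_{BE}$ has a nonzero entry between $|01\rangle$ and $|10\rangle$, where $\Theta$ takes the values $\frac12$ and $2$. Adding Schmidt vectors of small weight across $B:AE$ keeps this entry of the commutator nonzero. The W state also has $B$ steering $A$ completely, since the four operators $\langle b|\rho_{AB}|b'\rangle_B$ are linearly independent.
- For Theorem 2, the product of all $\lambda_a\mu_{e'}-\lambda_{a'}\mu_e$ with $e\ne e'$ is a polynomial in $\rho$. It is nonzero for a diagonal $\rho_{AE}$ with generic entries. The commutator $[\rho_{BE},\rho_E]$ is nonzero for a partially entangled pure state of $BE$. ∎

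***Discussion.*** The delay threshold comes from accuracy. With short delay, the protocol disturbs $BE$ in many separate windows, so most windows must have a polynomially small error in $n$. On $o(\log n)$ copies, such an error is smaller than every exponential in the window length. Lemma 6 shows that this leaves no room for the approximations on which block coding relies.

The same argument shows that the negligible disturbance allowed in [2] cannot in general be replaced by zero disturbance, even with unlimited delay. A whole protocol is a dilation of length $n$. If its disturbance is at most $g^{-n}/2$, then (3) and Lemmas 5 and 6 apply directly. The rate is at least $I(A;B|E)+\Delta_*$ under the hypothesis of Theorem 1(b), and at least $I(A;BE)$ under that of Theorem 1(c).

***Conclusion.*** A classical conditioning system can be returned immediately at no extra cost. A quantum one never has to be kept for more than $O(\log n)$ steps to come within a fixed gap of the CQMI, and for almost all pure states this order is optimal.

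Three questions remain open. We have not determined the exact cost at delay $a\log n$. For mixed states in which $B$ does not steer $AE$ completely, our general lower bound is evaluated only at zero delay, and we do not know whether bounded delays can approach the CQMI. Finally, we have no bound on the memory size in the definition of $\Delta$.
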